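# Palette-colouring with many colours: the satisfiability threshold and the domatic number of random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the palette-colouring problem, in which every vertex of a graph must find all $q$ colours among itself and its neighbours. The largest feasible $q$ is the domatic number. The cavity method predicts that a sparse random graph becomes colourable where a paramagnetic entropy changes sign. For all sufficiently large $q$, and for random graphs of mean degree $c$ whose degrees are $\lfloor c\rfloor$ and $\lceil c\rceil$, we prove this prediction with an error $q^{-1+o(1)}$ in $c$, and give an explicit formula to the same accuracy. This determines the domatic number of the random $d$-regular graph exactly, for every fixed $d$ outside a set of density zero. For large $q$ and regular graphs with $q\le d\le 2q\ln q$, the paramagnetic entropy is exact whenever it is at least $\exp[-(\ln q)^2/25]$. If in addition $d\le q(\ln q-4)$, almost all solutions lie in exponentially many well separated clusters.

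## 1. Introduction

Colouring problems on sparse random graphs are a standard testing ground for the statistical mechanics of constraint satisfaction. In the ordinary version, adjacent vertices must receive different colours. In *palette-colouring*, each vertex must instead see all $q$ colours on itself and its neighbours. Bounkong, van Mourik and Saad [1] studied this problem as a model of distributed storage, the colours being pieces of a file that every node needs within one hop. In graph theory the same object is a partition into $q$ dominating sets, and the largest feasible $q$ is called the domatic number [2]. The decision problem is NP-complete for $q\ge3$ [3].

Pelizzola, Pretti and van Mourik [4], following Wong and Saad [5], worked out the belief propagation (BP) equations, whose messages involve pairs of adjacent colours. They estimated the satisfiability threshold as the mean degree at which the entropy of the colour-symmetric (paramagnetic) solution vanishes. The accuracy of this estimate was left open, since it neglects replica-symmetry breaking. They also conjectured a satisfiable phase with a clustered solution space.

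Rigorous knowledge has been much coarser. Dankelmann and Calkin [6] showed that a random $d$-regular graph has domatic number at most $d$, with equality for $d=3$. Feige, Halldórsson, Kortsarz and Srinivasan [7] proved the lower bound $(1-o(1))d/\ln d$ for all $d$-regular graphs. On random graphs this is matched by a first-moment bound on dominating sets (see [8]). Together these results place the threshold at $(1+o(1))q\ln q$.

In the current paper we locate the threshold, for large $q$, with an additive error that tends to zero, and find that it agrees with the paramagnetic estimate. For regular graphs and large $q$, we also obtain the exact entropy and the clustered phase, in the ranges stated in Section 2. These results are a counterpart of those on the chromatic number by Achlioptas and Naor [9], Kemkes, Pérez-Giménez and Wormald [10], and Coja-Oghlan, Efthymiou and Hetterich [11].

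As in those works, we use the second moment method, which leads to an optimisation over doubly stochastic matrices. For general local constraints, Backhausz, Bordenave and Szegedy [12] reduced the existence of approximate solutions to an entropy inequality for couplings. Our main task is to prove such an inequality. The difficulty is that each constraint involves a whole neighbourhood, so that the overlap matrix does not determine the entropy explicitly. We obtain exact solutions by small subgraph conditioning [13, 14]. The determinant appearing there is an instance of the relation between Bethe free energies and graph zeta functions [15]. The clustering argument follows an idea of Achlioptas and Coja-Oghlan [16].

## 2. Statement of the problem and main results

Let $C=\{1,\dots,q\}$, and let $Z$ be the number of palette-colourings. For real $c\ge3$, let $\rho$ be the distribution on $\{\lfloor c\rfloor,\lceil c\rceil\}$ with mean $c$, and put $\tilde\rho_d=d\rho_d/c$. The *linear ensemble* is the uniform simple graph on $N$ vertices with prescribed degrees, $N_d=\rho_dN+O(1)$ of which equal $d$. For integer $c$ it is the random regular graph. "With high probability" (whp) refers to $N\to\infty$ at fixed $q$ and $c$.

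We first recall the paramagnetic solution of [4]. Define
$$g_b(u_1,\dots,u_n)=\sum_{j=0}^b(-1)^j\binom bj\prod_{k=1}^n(q-1-j+u_k).$$
This is the total weight of the sequences $y_1,\dots,y_n$ containing $b$ prescribed colours different from $x$, when $y_k=x$ has weight $u_k$ and every other colour has weight 1. Put $g=g_{q-1}$. The propagation function of a vertex of degree $d\ge q$ is
$$\hat u(u_1,\dots,u_{d-1})=\frac{g_{q-1}(u_1,\dots,u_{d-1})}{g_{q-2}(u_1,\dots,u_{d-1})}\in(0,1].$$
Take any message distribution that is invariant under $\hat u$ with $d\sim\tilde\rho$. With independent messages and $d\sim\rho$, the cavity entropy is
$$s_{\rm cav}(c)=\mathbb E\ln[q\,g(u_1,\dots,u_d)]-\frac c2\,\mathbb E\ln[q(q-1+u_1u_2)].$$

We write $g(u)$ and $\hat u(u)$ when all arguments are equal, the degree being understood. For $d\ge q\ge3$, continuity gives a fixed point $u_d=\hat u(u_d)\in(0,1]$, and Proposition 7 implies that it is unique. Its entropy is
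$$s_d=\ln[q\,g(u_d)]-\frac d2\ln[q(q-1+u_d^2)].$$

Throughout, $L=c/q$ and $\varepsilon=e^{-L}$. Most of the analysis takes place in the range
$$q^{-2}\le\varepsilon\le\frac{2\ln q}{q}.\tag{1}$$
Finally, set $L_0=\ln(q/\ln q)$ and
$$c_*(q)=\Big(q-\frac12\Big)L_0+\frac{(1+L_0)\ln q}{2}-1,\qquad \tau_q=\frac{(\ln q)^A}{q},\qquad \eta_q=e^{-(\ln q)^2/25}.$$
Here $A$, and $q_0$ below, are sufficiently large absolute constants.

**Theorem 1.** *Let $q\ge q_0$, and consider the linear ensemble.*

*(i) If $c\ge c_*(q)+\tau_q$, then whp a palette-colouring exists.*

*(ii) If $c\le c_*(q)-\tau_q$, then whp none exists.*

*Within the range (1), $s_{\rm cav}(c)$ is positive in case (i) and negative in case (ii). In that range, case (i) also gives $|N^{-1}\ln Z-s_{\rm cav}(c)|\le\tau_q/q$ whp.*

**Theorem 2.** *Let $d\ge q\ge3$, and consider the random $d$-regular graph.*

*(i) If $s_d<0$, then whp $Z=0$.*

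*(ii) If $q\ge q_0$, $d\le2q\ln q$ and $s_d\ge\eta_q$, then $N^{-1}\ln Z\to s_d$ in probability.*

**Corollary 3.** *There is a set $\mathcal E$ of integers, with at most $D^{2/3}(\ln D)^{O(1)}$ elements below $D$, such that for every $d\notin\mathcal E$ the domatic number of the random $d$-regular graph is whp*
$$\max\{q:\ c_*(q)\le d\}.$$
*For large $d\in\mathcal E$ there is a unique $q$ with $|d-c_*(q)|<\tau_q$, and the domatic number is whp $q-1$ or $q$. Theorem 2 decides between these values unless $0\le s_d<\eta_q$.*

**Theorem 4.** *Under the hypotheses of Theorem 2(ii), suppose also that $d\le q(\ln q-4)$. Then whp all but an exponentially small fraction of the palette-colourings belong to disjoint clusters with the following properties. Each cluster has Hamming diameter at most $q^{-5}N$, contains at most $e^{Ns_d/2}$ colourings, and is at distance at least $N/(2d)$ from every palette-colouring outside it.*

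The hypotheses of Theorem 4 hold for all integers $d$ between $c_*(q)+\tau_q$ and $q(\ln q-4)$, an interval of length about $q\ln\ln q$.

## 3. Bethe entropy and first moment

Unless $N$ is displayed, asymptotic symbols refer to $q\to\infty$, uniformly in the range (1). The symbol $\tilde O$ hides a fixed power of $\ln q$. We write $H$ for entropy, $\mathcal I$ for mutual information and $\mathrm{KL}$ for relative entropy. We often use the Gibbs inequality
$$\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu\phi-\ln\mathbb E_\mu e^\phi.\tag{2}$$
We also use *negative association* [17]: if balls are thrown independently into bins, the expected product of nonnegative functions of different occupancies, all increasing or all decreasing, is at most the product of their expectations.

We work in the configuration model. It is simple with probability bounded away from zero as $N\to\infty$, so whp statements transfer to the linear ensemble.

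A *star* $(x;y_1,\dots,y_d)$ lists the colours of a vertex and its neighbours. It is *valid* if it contains all colours. A *profile* $\nu=(\nu_d)$ consists of laws on valid stars, invariant under permutations of the neighbours, whose edge law $\pi$ is symmetric. Here $\pi$ is the law of $(x,y)=(x,y_1)$ when $d\sim\tilde\rho$. The Bethe entropy is
$$S(\nu)=\sum_d\rho_dH(\nu_d)-\frac c2H(\pi).$$

The expected number of colourings whose symmetrised star frequencies converge to $\nu$ is at most $e^{NS(\nu)+o(N)}$. Indeed, the first term counts assignments of stars to vertices. The second comes from the probability that each half-edge labelled $(x,y)$ is paired with one labelled $(y,x)$. There are only polynomially many frequency vectors, so the bound extends to compact sets of profiles. The same holds for *pair profiles*, whose colours are pairs $X=(x,x')$ and whose stars are valid in both coordinates.

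The next two lemmas are proved in Appendix A.

**Lemma 5.** *Assume (1). Take $c+\tilde O(1)$ independent samples, the $k$th of which takes each of $b=q+O(1)$ prescribed colours with probability $w_k=1/(q+O(1))$. The probability $P$ that all $b$ colours appear satisfies*
$$\ln P=-\lambda-\frac{(1+L)\lambda^2}{2q}+\tilde O(q^{-2}),\qquad\lambda=b\prod_k(1-w_k)=q\varepsilon\,(1+\tilde O(1/q)).$$

For $v>0$ and $d\ge q$, let $\mu_x$ be the law of $(y_1,\dots,y_d)$ that gives weight $v^{\#\{k:y_k=x\}}$ to each valid star with centre $x$. Its one-coordinate marginal is
$$m_x(y)\propto[v\,\hat u(v)]^{\mathbf 1\{y=x\}}.$$

**Lemma 6.** *The function $F(f)=\mathbb E_{\mu_x}\prod_kf(y_k)$ is log-concave in $f\in[0,\infty)^C$. Moreover, $F(f)\le1$ whenever $\sum_ym_x(y)f(y)=1$. Every law $\nu$ whose one-coordinate marginals all equal $p$ satisfies $\mathrm{KL}(\nu\|\mu_x)\ge d\,\mathrm{KL}(p\|m_x)$.*

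Put $\lambda_c=(q-1)(1-1/q)^c$ and
$$\bar s(c)=\ln q-\lambda_c-\frac{(1+c/q)\lambda_c^2}{2q}.$$
Lemma 5 gives, for either degree,
$$\hat u=1-\varepsilon+\tilde O(q^{-2})\qquad\text{if all }u_k\in[0,2],\tag{3}$$
$$\ln(qg)=\bar s(d)+d\ln q+\sum_k\frac{u_k-1}{q}+\tilde O(q^{-2})\qquad\text{if all }u_k=1+\tilde O(1/q).\tag{4}$$
In the cavity entropy, the terms linear in $u_k-1$ cancel between vertices and edges. Hence
$$s_{\rm cav}(c)=\bar s(c)+\tilde O(q^{-2}),\qquad\sum_d\rho_ds_d=\bar s(c)+\tilde O(q^{-2}).\tag{5}$$

**Proposition 7.** *If $c=d$ is an integer with $d\ge q\ge3$, then $S(\nu)\le s_d$. Equality holds exactly when $x$ is uniform and its neighbours have law $\mu_x$ with $v=u_d$. For real $c$ in the range (1), $S(\nu)\le\bar s(c)+\tilde O(q^{-2})$.*

*Proof.* Let $p$ be the law of one neighbour given $d$ and $x$. Lemma 6 with $v=u_d$ reads
$$H(\nu_d(\cdot|x))\le dH(p)+\ln g(u_d)-d\ln(q-1+u_d^2)+d\,p(x)\ln u_d.$$
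Let $u=\max_du_d$. Averaging, and using the concavity of entropy, we obtain
$$S(\nu)\le\sum_d\rho_d\big[\ln(qg(u_d))-d\ln(q-1+u_d^2)\big]+\frac c2\big[\pi(x=y)\ln u^2-\mathcal I(x;y)\big].$$
Let $r$ be the marginal of $\pi$. By (2), the last bracket is at most
$$\ln\Big[1-(1-u^2)\sum_xr(x)^2\Big]\le\ln\frac{q-1+u^2}{q}.$$
Therefore
$$S(\nu)\le\sum_d\rho_d\Big[s_d+\frac d2\ln\frac{q-1+u^2}{q-1+u_d^2}\Big].$$
This gives the first bound, and by (3) and (5) the second. In the regular case, equality forces $r$ to be uniform and $\pi(x,y)\propto u^{2\cdot\mathbf 1\{x=y\}}$. Then $p=m_x$, and equality in Lemma 6 forces $\nu_d(\cdot|x)=\mu_x$. Conversely, this profile makes every step an equality. ∎

## 4. Pairs of colourings

We choose a reference profile $\mu$ with uniform centre and neighbour law $\mu_x$. For integer $c$ we take $v=u_d$. Otherwise, for each degree we take $v\in[1,2]$ with $v\hat u(v)=1$, which exists by (3). In both cases $v=1+\tilde O(1/q)$, and the edge law $\pi^*(x,y)=m_x(y)/q$ does not depend on the degree:
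$$q\,m_x(y)=1-a\,(\mathbf 1\{y=x\}-1/q),\qquad0\le a=\tilde O(1/q).$$
Put $\sigma=S(\mu)$. For integer $c$ we have $\sigma=s_d$, and in all cases (4) gives
$$\sigma=\bar s(c)+\tilde O(q^{-2})=\ln q-q\varepsilon+\tilde O(1/q).\tag{6}$$

For a pair profile $\nu$, define
$$\Delta(\nu)=\sum_d\rho_d\,\mathrm{KL}(\nu_d\|\mu_d\otimes\mu_d)-\frac c2\,\mathrm{KL}(\pi\|\pi^*\otimes\pi^*).$$
If both marginals of $\nu$ equal $\mu$, then $\Delta=2\sigma-S(\nu)$. Let $r$ be the law of $X$ under $\pi$, and let $U$ be the uniform law on $C^2$. Put $\theta=qr$ and $I=\mathrm{KL}(r\|U)$.

**Proposition 8.** *Assume $q\ge q_0$, (1), and $\sigma\ge\eta_q$.*

*(i) If $r$ has uniform marginals and $I\le q^{-3/2}$, then $\Delta\ge\gamma\|\pi-\pi^*\otimes\pi^*\|_1^2$ for a constant $\gamma>0$.*

*(ii) If both marginals of $\nu$ equal $\mu$ and $I>q^{-3/2}$, then $\Delta>0$.*

The rest of this section proves the proposition.

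### 4.1. Reduction to one star

The matrix $\theta$ is doubly stochastic. Since $r\le1/q$, strong convexity of $t\ln t$ gives
$$\|r-U\|_2^2\le2I/q.\tag{7}$$
For $X=(x,x')$, put $m_X=m_x\otimes m_{x'}$ and define the probability law
$$r^X(Y)=\frac{q^2m_X(Y)\,r(Y)}{z_X},\qquad z_X=1+a^2\,(r(X)-q^{-2}).$$
For a law $p$ on $C^2$, let
$$\Phi(p)=\mathbb E_{\mu_x\otimes\mu_{x'}}\prod_{k=1}^d\frac{p(Y_k)}{m_X(Y_k)},\qquad\Gamma=\sum_{i,j:\ \theta_{ij}>1/100}\varepsilon^{\,2-\theta_{ij}}.$$
The following estimate is proved in Appendix B.

**Lemma 9.** *Assume $q\ge q_0$ and (1), and let $r$ have uniform marginals. If $p\ge r^X/4$ and $d\,\mathrm{KL}(p\|r^X)\le\kappa$, then*

*(a) $\ln\Phi(p)\le\Gamma+q^{-0.98}\sqrt I+\kappa/10+q^{-2}$;*

*(b) $\ln\Phi(p)\le I/4+\kappa/8$, provided $I\le q^{-3/2}$.*

Draw $d\sim\rho$ and a star from $\nu_d$. Let $\bar p$ be the law of one neighbour given $(d,X)$, and set
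$$\kappa=d\,\mathrm{KL}(\bar p\|r^X),\qquad p=\tfrac34\bar p+\tfrac14r^X,\qquad\mathcal J=\mathbb E[d\,\mathrm{KL}(\bar p\|m_X)].$$
By convexity, $p$ satisfies the hypotheses of Lemma 9, and $d\,\mathrm{KL}(\bar p\|p)\le\kappa/4$. Apply (2) to the neighbours, with $\phi=\sum_k\ln(p/m_X)(Y_k)$. Since $\rho_d\ge(1-1/c)\tilde\rho_d$, the chain rule and convexity give
$$\sum_d\rho_d\,\mathrm{KL}(\nu_d\|\mu_d\otimes\mu_d)\ge(1-1/c)I+\mathcal J-\mathbb E[\kappa/4+\ln\Phi(p)],$$
$$c\,\mathrm{KL}(\pi\|\pi^*\otimes\pi^*)\le cI+\mathcal J.$$
Because $\pi$ is symmetric, a neighbour also has law $r$. It follows that $\mathcal J=\mathbb E\kappa+cI-c\,\mathbb E_r\ln z_X$. By (7), $\mathbb E_r\ln z_X\le2a^2I/q$. Combining these relations, we obtain
$$\Delta\ge(1-1/q)I+\mathbb E[\kappa/4-\ln\Phi(p)].\tag{8}$$

If $I\le q^{-3/2}$, Lemma 9(b) gives $\Delta\ge I/2+\mathbb E\kappa/8$. Pinsker's inequality gives $\|\pi-\pi^*\otimes\pi^*\|_1^2=O(I+\mathbb E\kappa)$. This proves (i).

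If $I>q^{-3/2}$, Lemma 9(a) and $I\le\ln q$ give
$$\Delta\ge I-\Gamma-2q^{-0.98}\sqrt I.\tag{9}$$

### 4.2. Intermediate overlaps

Split $qI=\sum_iI_i$ and $q\Gamma=\sum_i\Gamma_i$ by rows, so that $I_i=\ln q-H(\theta_{i\cdot})$. Call row $i$ *heavy* if it has an entry $1-\delta_i>0.99$, and *light* otherwise. Let there be $\alpha$ heavy and $\beta=q-\alpha$ light rows. The entries above $0.99$ lie in distinct columns, which we also call heavy.

By (6), $q\varepsilon\le\ln q+\tilde O(1/q)$. A heavy row has entropy at most $\delta_i\ln(eq/\delta_i)\le2\delta_i\ln q+1/q$, and it has $\Gamma_i=q\varepsilon e^{-L\delta_i}$. Hence
$$I_i-\Gamma_i\ge(1-e^{-L\delta_i}-2\delta_i)\ln q-\tilde O(1/q)\ge2\delta_i-\tilde O(1/q).$$

A light row has $\Gamma_i\le I_i/2$. Indeed, if $\Gamma_i>0$ then $I_i\ge(\ln q)/200$, whereas $\Gamma_i\le100q\varepsilon^{1.01}=o(1)$. Let $b_i$ be the mass that a light row puts on the heavy columns. Then $\sum_{\rm light}b_i\le\sum_{\rm heavy}\delta_i$. Applying (2) to minus the indicator of these columns gives $I_i\ge\alpha/(2q)-b_i$. Altogether,
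$$q(I-\Gamma)\ge\frac14\sum_{\rm light}I_i+\frac{\alpha\beta}{8q}+\sum_{\rm heavy}\delta_i-\tilde O(\alpha/q).$$
If $\alpha\le q/2$, the right-hand side is at least $qI/(17\ln q)$, and (9) gives $\Delta>0$. If $\alpha>q/2$, (9) gives $\Delta>0$ unless
$$\beta+\sum_{\rm heavy}\delta_i\le q^{0.03}.\tag{10}$$

### 4.3. Nearby colourings

In the remaining case we bound the entropy of the second colouring given the first. Let $e_i$ denote the unit vectors of $\mathbb R^C$.

**Lemma 10.** *Assume $q\ge q_0$ and (1). Let $\nu$ be a pair profile with first marginal $\mu$. Put $\delta_j=1-\theta_{jj}$ and $H_\theta=q^{-1}\sum_iH(\theta_{i\cdot})$. Suppose that column $j$ of $\theta$ is a convex combination of vectors $(1-t_j)e_i+t'_je_{i'}$ with $i\ne i'$, where $t_j\in[0,1]$ and $t'_j\in[0,1/L]$. Then*
$$S(\nu)-\sigma\le\frac{c}{\lfloor c\rfloor}H_\theta-\frac{L\varepsilon}{6}\sum_jt_j+\frac1q\sum_j\delta_j.$$

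*Proof.* Write $\mathbf y=(y_1,\dots,y_d)$, and let a subscript $d$ refer to $\nu_d$. With $d\sim\rho$, let $K$ be the mean relative entropy of the law of $\mathbf y'$ given $(X,\mathbf y)$ with respect to $\bigotimes_k\theta_{y_k\cdot}$. The chain rule gives
$$\sum_d\rho_dH_d(x',\mathbf y'|x,\mathbf y)=\sum_d\rho_d[H_d(x'|x)-\mathcal I_d(x';\mathbf y|x)]+cH_\theta-K,$$
$$H(x',y'|x,y)=2H_\theta-\mathcal I(x';y|x)-\mathcal I(y';X|y).$$
Lemma 6 and convexity give $\sum_d\rho_d\mathcal I_d(x';\mathbf y|x)\ge c\,\mathcal I(x';y|x)$. Relative entropy with respect to a product law is superadditive, so convexity also gives $K\ge c\,\mathcal I(y';X|y)$. Therefore
$$S(\nu)-\sigma\le\sum_d\rho_dH_d(x'|x)-\frac K2\le\frac{c}{\lfloor c\rfloor}H_\theta-\frac K2.$$

The sequence $\mathbf y'$ contains every colour $j\neq x'$. Its relative entropy is at least minus the logarithm of the probability of this event under the product law. By negative association,
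$$K\ge\mathbb E\sum_{j\ne x'}\prod_k(1-\theta_{y_kj})\ge\mathbb E\sum_{j\ne x}\prod_k(1-\theta_{y_kj})-\frac2q\sum_j\delta_j.$$

Let $n_i$ count the occurrences of $i$ in $\mathbf y$. By log-concavity, the $\mu_x$-expectation of the $j$th product is at least the minimum over $i\neq i'$ of $\mathbb E_{\mu_x}[t_j^{n_i}(1-t'_j)^{n_{i'}}]$. Apply Lemma 5 to all the samples, and then to those left after removing the colours $i,i'$. The two covering probabilities have ratio $1+o(1)$. Thus, uniformly for $1\le n\le L^2$,
$$\mu_x(n_i=1,\ n_{i'}=n)=(1+o(1))\,L\varepsilon\cdot\varepsilon L^n/n!.$$
Summing over $n$, the minimum is at least $(e^{-1}-o(1))L\varepsilon t_j$. Hence $K\ge(L\varepsilon/3)\sum_jt_j-(2/q)\sum_j\delta_j$. ∎

Now assume (10), and relabel the second colouring so that the heavy entries are diagonal. Lemma 10 applies with $t_j=t'_j=\min(\delta_j,1/L)$. Indeed, column $j$ is a probability vector with entries at most $1-t_j$, and the extreme points of this set of vectors have the required form. Splitting each light row between heavy and light columns, we also have
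$$qH_\theta\le\beta\ln(2\beta)+\sum_{\rm heavy}\big[\delta_i\ln(e/\delta_i)+2\delta_i\ln q\big].$$

If $\sigma>1$, then (10) gives $S(\nu)-\sigma\le o(1)<\sigma$.

If $\sigma\le1$, then $q\varepsilon=(1+o(1))\ln q$ by (6), so that
$$q(S(\nu)-\sigma)\le2qH_\theta-\frac{\ln q}{8}\sum_j\min(1,L\delta_j).$$
Each light index contributes at most $2\ln(2\beta)-(\ln q)/8<0$. Each heavy index has $\delta_i<1/100$, and contributes at most
$$2\delta_i\ln(e/\delta_i)-\frac{\ln q}{12}\min(1,L\delta_i)\le2e^{-L\ln q/24}<\eta_q.$$
Again $S(\nu)-\sigma<\sigma$, that is, $\Delta>0$. This proves Proposition 8. ∎

## 5. Entropy, satisfiability threshold and clustering

Appendix C derives the following consequence of Proposition 8.

**Proposition 11.** *Assume $q\ge q_0$, (1), and $\sigma\ge\eta_q$. For every $\zeta>0$, whp $Z\ge e^{N(\sigma-\zeta)}$.*

*Proof of Theorem 1.* In the range (1), $\bar s'(c)=(1+o(1))\varepsilon$. Substituting the definition of $c_*$ gives
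$$\ln\lambda_{c_*}=\ln\ln q-\frac{(1+L_0)\ln q}{2q}+\tilde O(q^{-2}),$$
and hence $\bar s(c_*)=\tilde O(q^{-2})$. For large $A$, it follows that $\bar s(c)\ge\tau_q/q$ in case (i) and $\bar s(c)\le-\tau_q/q$ in case (ii). Within (1), all the assertions now follow from (5), (6) and Propositions 7 and 11.

Outside (1) we use the fact that merging two colours preserves validity, together with $c_*(q+1)-c_*(q)\sim\ln q$. In case (i), take the largest $q'\ge q$ with $c\ge c_*(q')+\tau_{q'}$. Then $c$ lies in the range (1) for $q'$. In case (ii), take the smallest $q'\in[q_0,q]$ with $c\le c_*(q')-\tau_{q'}$. Either $c$ lies in the range (1) for $q'$, or $c\le c_*(q_0)$. In the latter case no star is valid once $q>c_*(q_0)+2$, so it suffices to enlarge $q_0$. ∎

*Proof of Theorem 2.* Proposition 7 and Markov's inequality give (i) and the upper bound in (ii). For the lower bound, we only need to check (1). Negative association and $(q-1+u)^2\le q(q-1+u^2)$ give
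$$s_d\le\ln q-(q-1)\Big(1-\frac1{q-1}\Big)^d=\ln q-(1+o(1))q\varepsilon.$$
Thus $s_d>0$ implies (1), and Proposition 11 applies. ∎

*Proof of Corollary 3.* Let $\mathcal E$ consist of finitely many small integers and of all $d$ with $|d-c_*(q)|<\tau_q$ for some $q\ge q_0$. By Theorems 1 and 2, only the size of $\mathcal E$ remains to be bounded. We use a classical lattice-point argument going back to Jarník.

For $q\in[Q,2Q]$ we have $c_*''(q)=(1+o(1))/q$. Over an interval of length $Q^{1/3}/10$, the exceptional lattice points $(q,d)$ lie in a parallelogram of area less than $1/2$, so they are collinear. A line stays within $\tilde O(1/Q)$ of the curve on at most two intervals, each of length $\tilde O(1)$. There are therefore $\tilde O(Q^{2/3})$ exceptional points. Summing over dyadic $Q$ completes the proof. ∎

*Proof of Theorem 4.* Consider a pair profile with first marginal $\mu$, in which the two colourings differ on a fraction $\delta=q^{-1}\sum_j\delta_j\le1/d$ of the vertices. Each column of $\theta$ has off-diagonal mass at most $q\delta\le1/L$. Lemma 10 with $t_j=\delta_j$ gives
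$$S(\nu)-s_d\le\delta\,[\ln(e^2q/\delta)-d\varepsilon/6].$$
Since $q\varepsilon\ge e^4$, we have $d\varepsilon/6\ge8\ln q$. The right-hand side is therefore negative for $q^{-6}\le\delta\le1/d$. Its maximum over $\delta$ is $eq\,e^{-d\varepsilon/6}$, which is at most $s_d/3$. This is clear if $s_d>1$. If $s_d\le1$, it follows from $d\varepsilon\sim(\ln q)^2$ and $s_d\ge\eta_q$.

Call a solution *good* if no solution lies at a distance between $q^{-6}N$ and $N/d$ from it, and at most $e^{Ns_d/2}$ lie within distance $N/d$. The expected number of solutions that are not good is at most $e^{N(s_d-\zeta)}$ for some $\zeta>0$. For profiles close to $\mu$, this follows from the bounds above by compactness and Markov's inequality. For the other profiles, it follows from the equality case of Proposition 7. By Theorem 2(ii), whp all but an exponentially small fraction of the solutions are good.

Take as clusters the sets of solutions within distance $q^{-6}N$ of a good solution. By the triangle inequality, two such sets are equal or disjoint, and they have the stated properties. ∎

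## 6. Summary and conclusions

For large $q$, the zero of the paramagnetic entropy locates the satisfiability threshold of the linear ensemble up to $q^{-1+o(1)}$. On regular graphs with $d\le2q\ln q$, this entropy is exact down to a value smaller than every power of $1/q$. The domatic number is thereby determined for almost all degrees, and a clustered satisfiable phase exists on regular graphs.

Several questions remain open. We have not estimated $q_0$, and our existence results do not cover the case $q=4$ studied numerically in [4]. The upper bound does hold for small $q$. For instance, $q=d=5$ gives $u_d=(\sqrt{41}-5)/4$ and $s_d\approx-0.31$, so a random 5-regular graph whp has domatic number at most 4. We do not treat the cut-Poissonian ensemble of [4], and we do not prove that clustering makes BP-guided decimation fail. Finally, the summability of $\eta_q$ suggests that only finitely many pairs $(q,d)$ satisfy $0\le s_d<\eta_q$, but we have no proof of this.

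## Appendix A. Covering probabilities

*Proof of Lemma 5.* Inclusion–exclusion gives $P=\sum_j(-1)^j\binom bj\prod_k(1-jw_k)$. The $j$th term has modulus at most $\lambda^j/j!$, and $\lambda\le3\ln q$. The terms with $j>(\ln q)^2$ therefore total less than any power of $1/q$. For the others, Taylor expansion of the logarithms gives the modulus
$$\frac{\lambda^j}{j!}\prod_{i<j}\Big(1-\frac ib\Big)\prod_k\frac{1-jw_k}{(1-w_k)^j}=\frac{\lambda^j}{j!}\Big[1-\frac{(1+L)j(j-1)}{2q}+R(j)+O(q^{-10})\Big],$$
where $R$ is a polynomial of bounded degree with coefficients $\tilde O(q^{-2})$. Now use
$$\sum_jj(j-1)\cdots(j-n+1)\frac{(-\lambda)^j}{j!}=(-\lambda)^ne^{-\lambda}.$$
The remainder contributes $O(q^{-10}e^\lambda)=O(q^{-4}e^{-\lambda})$. Taking logarithms proves the lemma. ∎

*Proof of Lemma 6.* Log-concavity is a special case of the theory of Lorentzian polynomials [18], but there is a direct argument. Put $w_x=vf(x)$ and $w_i=f(i)$ for $i\ne x$. Up to a constant factor, $F$ equals
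$$\sum_{\substack{n_1+\dots+n_q=d\\ n_i\ge1\ (i\ne x)}}\prod_i\frac{w_i^{n_i}}{n_i!}=\int\frac{(w_x+\sum_{i\ne x}t_i)^{d-q+1}}{(d-q+1)!}\prod_{i\ne x}\mathbf 1\{0\le t_i\le w_i\}\,dt_i.$$
The integrand is jointly log-concave in $(t,w)$, and marginals of log-concave functions are log-concave [19]. The tangent plane at $f=1$ gives $\ln F(f)\le d\sum_ym_x(y)(f(y)-1)$, which is the second claim. The third follows from (2) with $\phi=\sum_k\ln(p/m_x)(y_k)$. ∎

We need one further estimate. A *line* is a row or a column of $C^2$. For a law $p$ on $C^2$ and a set $\mathcal R$ of lines, let $P_n(\mathcal R)$ be the probability that $n$ independent samples hit every line of $\mathcal R$.

**Lemma 12.** *Assume (1). Suppose that every line has mass between $1/(5q)$ and $\tilde O(1/q)$, and that $P_d(\mathcal R)\ge q^{-5}$. Let $\mathcal S\subseteq\mathcal R$ with $|\mathcal S|\le4$, and let $d-2\le n\le d$. The probability that the lines of $\mathcal R$ missed by $n$ samples are exactly those of $\mathcal S$ is at most*
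$$\Big[1+\tilde O(1/q)+O\Big(\sum_{\ell\in\mathcal S}e^{-dp(\ell)}\Big)\Big]\,e^{-dp(\bigcup\mathcal S)}\,P_d(\mathcal R).$$

*Proof.* We first show that, for $\mathcal R'\subseteq\mathcal R$ and $d\le k\le2d$,
$$P_{k+1}(\mathcal R')\le(1+\tilde O(1/q))\,P_k(\mathcal R').\tag{A.1}$$
Let $V$ count the lines of $\mathcal R$ hit at most once by $k+1$ samples. Negative association, applied to rows and to columns separately, gives $\sum_{\ell\in\mathcal R}(1-p(\ell))^d\le10\ln q$. Hence $\mathbb EV=\tilde O(1)$. The Chernoff bound, again for rows and columns separately, gives $V=\tilde O(1)$ except with probability $q^{-10}$.

If the samples hit all of $\mathcal R'$, at most $V$ of them are individually indispensable. By symmetry,
$$(k+1)\,[P_{k+1}(\mathcal R')-P_k(\mathcal R')]\le\tilde O(1)\,P_{k+1}(\mathcal R')+2q^{-9}.$$
Since $P_{k+1}(\mathcal R')\ge q^{-5}$, this proves (A.1).

Now let $\mathcal R'\subseteq\mathcal R\setminus\mathcal S$. Let $P'$ be the probability that $d$ samples, conditioned to avoid $\bigcup\mathcal S$, hit all of $\mathcal R'$. For a suitable $j=\tilde O(1)$, at least $d$ out of $d+j$ unconditioned samples avoid $\bigcup\mathcal S$ with probability at least $1-1/q$. Thus $(1-1/q)P'\le P_{d+j}(\mathcal R')$. By (A.1),
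$$\mathbb P(n\text{ samples avoid }\textstyle\bigcup\mathcal S\text{ and hit all of }\mathcal R')\le(1+\tilde O(1/q))\,e^{-dp(\bigcup\mathcal S)}P_d(\mathcal R').\tag{A.2}$$
For a single line $\ell$ and $n=d$, (A.2) gives $P_d(\mathcal R'\cup\{\ell\})\ge(1-2e^{-dp(\ell)})P_d(\mathcal R')$. Apply (A.2) with $\mathcal R'=\mathcal R\setminus\mathcal S$, and use this last inequality to restore the lines of $\mathcal S$ one at a time. ∎

## Appendix B. The one-star estimate

In this appendix we prove Lemma 9. Let $\mathcal R$ consist of all lines except row $x$ and column $x'$. Write $P(p)$ for the probability $P_d(\mathcal R)$ under the law $p$. Define
$$\omega=\frac1{\hat u(v)}-1,\qquad w(y,y')=(1+\omega\mathbf 1\{y=x\})(1+\omega\mathbf 1\{y'=x'\}),\qquad B=\frac{(q-1+v\hat u(v))^d}{g(v)}.$$
By (3) and (4), $0\le\omega=\tilde O(1/q)$ and $B\le q^{2+o(1)}$. With $\tilde p=pw/\langle p,w\rangle$, the definition of $\Phi$ becomes
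$$\Phi(p)=B^2\langle p,w\rangle^dP(\tilde p)=\frac{B^2P(\tilde p)}{\langle\tilde p,1/w\rangle^d}=:\Psi(\tilde p).\tag{B.1}$$
In particular $\ln\Phi\le\tilde O(1)$ always, so we may assume $\kappa=\tilde O(1)$.

Pointwise, $r^X=r(1+\tilde O(1/q))$ and $\tilde p=p(1+\tilde O(1/q))$. The Hellinger bound $\sum(\sqrt p-\sqrt{r^X})^2\le\kappa/d$ and the hypothesis $p\ge r^X/4$ show that every line has $\tilde p$-mass between $1/(5q)$ and $\tilde O(1/q)$. For laws with such line masses, $\Psi\ge1/2$ implies $P\ge q^{-5}$, so that Lemma 12 applies. The Hellinger bound and Cauchy–Schwarz also give
$$\sum_\ell D_\ell^2=\tilde O(\kappa),\qquad\text{where }D_\ell=d\sum_{Y\in\ell}|p(Y)-r^X(Y)|.\tag{B.2}$$

### Part (a)

Let $\tilde p_0$ be the product of the two marginals of $\tilde p$. Put $h=\tilde p-\tilde p_0$ and $\tilde p_t=\tilde p_0+th$. The law proportional to $\tilde p_0/w$ is a product, so Lemma 6 gives $\Psi(\tilde p_0)\le1$.

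The norm $\|h\|_1$ is at most three times the distance from $\tilde p$ to any product law. Taking the product law proportional to $m_Xw$ and using Pinsker's inequality, we get
$$\|h\|_1=O(\|p-m_X\|_1)=O(\sqrt I+\sqrt{\kappa/d}).\tag{B.3}$$

Since $h$ has zero row and column sums, the derivative of $P(\tilde p_t)$ equals $d\sum_{ij}h_{ij}c_{ij}$. Here $c_{ij}$ is the probability that the lines of $\mathcal R$ missed by $d-1$ samples are exactly row $i$ and column $j$. Their union $\ell_{ij}$ has mass $\tilde p_t(\ell_{ij})=\tilde p(\ell_{ij})+(1-t)h_{ij}$.

If $\Psi(\tilde p)\le1$ there is nothing to prove. Otherwise, integrate the derivative of $\ln\Psi(\tilde p_t)$ from the last $t$ at which $\Psi=1$. Lemma 12 gives
$$\ln\Phi(p)\le\tilde O(1/q)\|h\|_1+\sum_{ij}\chi_{ij}\,e^{-d\tilde p(\ell_{ij})}\min(1,d\,h_{ij}^+),\tag{B.4}$$
where $\chi_{ij}\le2$ is the bracket in Lemma 12. The first term accounts for the denominator in (B.1), because $|\langle h,1/w\rangle|\le\omega^2|h(X)|$.

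By (B.2), there are $\tilde O(\kappa)$ lines with $D_\ell>1$. Each contributes at most $2d\tilde p(\ell)e^{-d\tilde p(\ell)}\le q^{-1/6}$ to the sum. Their total is therefore at most $\kappa/100$.

For a cell outside these lines, let $D_i,D'_j\le1$ be the deviations of its row and column. Then $d\tilde p(\ell_{ij})\ge L(2-\theta_{ij})-D_i-D'_j-\tilde O(1/q)$, and $\chi_{ij}=1+\tilde O(1/q)$. Its term is at most
$$\big[1+\tilde O(1/q)+O(D_i+D'_j)\big]\,\varepsilon^{2-\theta_{ij}}\min(1,d\,h^+_{ij}).$$

Each line has at most 100 cells with $\theta_{ij}>1/100$. By Cauchy–Schwarz and (B.2), these cells contribute at most
$$\Gamma+\tilde O(\Gamma/q)+\tilde O(\sqrt{\varepsilon\Gamma\kappa})\le\Gamma+\tilde O(\Gamma/q)+\kappa/100.$$
A row containing such a cell has $I_i\ge(\ln q)/200$. Hence $\Gamma=O(I)=\tilde O(\sqrt I)$.

The remaining cells, together with the first term of (B.4), contribute $\tilde O(q^{-0.99})\|h\|_1$. By (B.3), this is at most $\tilde O(q^{-0.99})\sqrt I+\kappa/100+q^{-2}$. Adding the three contributions proves (a).

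### Part (b)

If $I\le q^{-3/2}$, then $\Gamma=0$, and (a) implies (b) when $\kappa\ge1/q$. Assume $\kappa<1/q$, and now put $h=p-m_X$ and $p_t=m_X+th$.

The mass of row $y$ under $r^X$ is $q\,m_x(y)[1/q-a(r(y,x')-q^{-2})]/z_X$, and similarly for columns. Together with (7), (B.2) and the Hellinger bound, this gives
$$\sum_Yh(Y)^2=O\Big(\frac{I+\kappa/d}{q}\Big),\qquad\sum_\ell h(\ell)^2=\tilde O\Big(\frac I{q^3}+\frac\kappa{q^2}\Big).\tag{B.5}$$
Let $\tilde p_t\propto p_tw$. By (B.5), every line has $d\tilde p_t(\ell)=L+o(1)$, and every cell has $d\tilde p_t(Y)=o(1)$.

Let $\mathcal S$ be the set of lines of $\mathcal R$ missed by $d-2$ samples from $\tilde p_t$. Differentiating twice in $t$ gives
$$\Phi''=d(d-1)B^2\langle p_t,w\rangle^{d-2}\;\mathbb E\sum_{Y,Y'}h(Y)h(Y')w(Y)w(Y')\prod_{\ell\in\mathcal S}\big[\mathbf 1_\ell(Y)+\mathbf 1_\ell(Y')-\mathbf 1_\ell(Y)\mathbf 1_\ell(Y')\big].$$
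Expand the products, including the factors $w$. Each resulting term has the form $h(\mathcal A)h(\mathcal A')$, where $\mathcal A,\mathcal A'$ are sets of lines and $h(\mathcal A)$ is the $h$-mass of their intersection. Since $h$ has total mass zero, $h(\mathcal A)$ vanishes unless $\mathcal A$ is a single line or a row–column pair.

The union $\mathcal A\cup\mathcal A'$ consists of $\mathcal S$ and possibly lines outside $\mathcal R$, each of which carries a factor $\omega$. When $\Phi(p_t)\ge1/2$, Lemma 12 bounds the probability of $\mathcal S$ by $O(\varepsilon^{|\mathcal S|})P(\tilde p_t)$. The coefficient of $h(\mathcal A)h(\mathcal A')$ in $\Phi''/\Phi$ is therefore $\tilde O(q^{2-|\mathcal A\cup\mathcal A'|})$. Now use $\sum_{\mathcal A'}q^{-|\mathcal A\cup\mathcal A'|}=O(q^{-|\mathcal A|})$ and $2|h(\mathcal A)h(\mathcal A')|\le h(\mathcal A)^2+h(\mathcal A')^2$ to obtain
$$\frac{|\Phi''|}{\Phi}\le\tilde O(1)\Big[\sum_Yh(Y)^2+q\sum_\ell h(\ell)^2\Big].\tag{B.6}$$

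At $t=0$ we have $\Phi=1$ and $\Phi'=0$. By (B.5), (B.6) and continuity, $\Phi$ stays in $[1/2,2]$ for all $t\in[0,1]$. Hence $\Phi(p)=1+\tilde O((I+\kappa)/q)$, which proves (b). ∎

At $t=0$, (B.6) holds for every direction $h$ of total mass zero. Taking $h=(fm_x)\otimes m_{x'}$, where $f$ has mean zero under $m_x$, we record for later use that
$$|\mathbb E_{\mu_x}f(y_1)f(y_2)|\le\tilde O(q^{-2})\,\mathbb E_{m_x}f^2.\tag{B.7}$$

## Appendix C. Small subgraph conditioning

In this appendix we prove Proposition 11. Limits refer to $N\to\infty$. We use the following theorem of Janson [14, Theorem 1].

*Let $W\ge0$, and let $(X_i)$ be counts converging jointly to independent Poisson variables of means $\Lambda_i>0$. Suppose that under the $W$-biased measure they converge to independent Poisson variables of means $\Lambda_i(1+\Theta_i)$, with $\Theta_i>-1$. If $\sum_i\Lambda_i\Theta_i^2<\infty$ and*
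$$\limsup\frac{\mathbb EW^2}{(\mathbb EW)^2}\le\exp\sum_i\Lambda_i\Theta_i^2,$$
*then $W/\mathbb EW$ converges in law to an almost surely positive variable.*

Let $M$ be the number of half-edges. A colouring labels each half-edge by the pair $e=(\text{own colour},\text{far colour})$. Let $n=(n_e)$ be the label counts, and put
$$\xi(e)=\frac{n_e-M\pi^*(e)}{\sqrt M\,\pi^*(e)}.$$
This belongs to the space $\mathcal H$ of mean-zero functions in $L^2(\pi^*)$. On $\mathcal H$, let $J$ reverse the labels, and define the self-adjoint operators
$$T_df(e)=\mathbb E_{\mu_d}[f(x,y_2)\,|\,(x,y_1)=e],\qquad T=\sum_d\tilde\rho_d(d-1)T_d.$$
On $\mathcal H\otimes\mathcal H$, put $\mathbf T=\sum_d\tilde\rho_d(d-1)T_d\otimes T_d$ and $\mathbf J=J\otimes J$.

Define
$$W=\sum\frac{\prod_i\mu_{d_i}(\text{star at }i)}{\prod_{\text{edges }ij}\pi^*(x_i,x_j)}.$$
The sum runs over the palette-colourings with $\|\xi\|\le1$ in which each star of degree $d$ occurs $N_d\mu_d(\text{star})$ times, up to an error of at most $N^{3/4}$. Each summand is $e^{-N\sigma+o(N)}$. It therefore suffices to show that $\mathbb EW$ has a positive limit and to verify Janson's hypotheses.

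### First moment

Consider three laws for $n$:

- Under $\mathsf P$, the vertices receive independent stars with laws $\mu_d$.
- Under $\mathsf Q$, the $M$ half-edges receive independent labels with law $\pi^*$.
- Under $\mathsf R$, the $M/2$ edges receive independent labels with law $\pi^*$, each counted with its reverse.

The limiting covariances of $\xi$ are $1+T$, $1$ and $1+J$, respectively.

Without the restriction on star frequencies, the expected weight of the colourings with counts $n$ is $\mathsf P(n)k(n)$. Here $k(n)$ is the probability of a consistent pairing, times $\prod_e\pi^*(e)^{-n_e/2}$. The same computation with independent labels gives $\mathsf Q(n)k(n)=\mathsf R(n)$. For $\|\xi\|\le1$, $k(n)$ is polynomially bounded, whereas the star restriction fails with $\mathsf P$-probability $e^{-\Omega(\sqrt N)}$. Thus, up to a term tending to zero,
$$\mathbb EW=\sum_{\|\xi\|\le1}\mathsf R(n)\,\frac{\mathsf P(n)}{\mathsf Q(n)}.\tag{C.1}$$

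The law $\mathsf P$ lives on a coset of the lattice $\mathcal L$ generated by differences of label counts of valid stars of equal degree. Changing a redundant neighbour shows that $\mathcal L$ contains the difference of any two labels with the same own colour. Changing the centre then shows that $\mathcal L$ has finite index $\iota$ among the integer vectors of sum zero. In particular, $1+T$ is positive definite.

By the local limit theorem, $\mathsf P(n)/\mathsf Q(n)\to\iota\varphi(\xi)$ on this coset, uniformly for bounded $\xi$. Here $\varphi$ is the density of $\mathcal N(0,1+T)$ relative to $\mathcal N(0,1)$. Under $\mathsf R$, changes of the colour at one end of an edge generate the whole quotient by $\mathcal L$. By characteristic functions, the residue of $n$ is then asymptotically uniform and independent of $\xi$, which cancels the factor $\iota$. Hence
$$\mathbb EW\to\mathbb E[\varphi(\xi);\ \|\xi\|\le1]>0,\qquad\xi\sim\mathcal N(0,1+J).$$

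### Second moment

Pairs with limiting profile $\nu$ contribute at most $e^{-N\Delta(\nu)+o(N)}$ to $\mathbb EW^2$, and both marginals of $\nu$ equal $\mu$. By Proposition 8 and compactness, only edge laws in an arbitrarily small fixed neighbourhood of $\pi^*\otimes\pi^*$ matter. There we drop the star restriction and use (C.1) for pair labels.

The fluctuation $\xi$ now has components in $\mathcal H\otimes1$, $1\otimes\mathcal H$ and $\mathcal H\otimes\mathcal H$, and the first two lie in the unit ball. Apply Stirling's formula to $\mathsf Q$ and $\mathsf R$, and the local limit bound after exponential tilting to $\mathsf P$. Each term is then at most
$$O(N^{-D/2})\,e^{-N\Delta_N(n/M)}.$$
Here $D$ is the dimension of the set of symmetric edge laws. The function $\Delta_N(\pi)$ is the minimum of $\Delta$ over pair profiles with edge law $\pi$, computed with degree frequencies $N_d/N$.

The covariance under $\mathsf P$ is nondegenerate, so $\Delta_N$ is smooth near $\pi^*\otimes\pi^*$, uniformly in $N$. It vanishes there together with its gradient. By Proposition 8(i), its limiting Hessian is positive definite on the symmetric directions in $\mathcal H\otimes\mathcal H$. Therefore $N\Delta_N\ge\gamma'\|\xi\|^2-\text{const}$ on the region of summation, for some $\gamma'>0$.

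This domination lets us pass to the Gaussian limit as before. The integral factorises over the three components, and the first two cancel against $(\mathbb EW)^2$. The third gives
$$\limsup\frac{\mathbb EW^2}{(\mathbb EW)^2}\le\Big\{\det(1+\mathbf T)\,\det\big[1-(1+\mathbf T)^{-1}\mathbf T(1+\mathbf J)\big]\Big\}^{-1/2}=\det(1-\mathbf{TJ})^{-1/2}.\tag{C.2}$$

### Short cycles

Classify cycles by their degree sequence $(d_1,\dots,d_l)$, up to rotation and reflection. The numbers $X_i$ of cycles of the various types converge to independent Poisson variables, with means
$$\Lambda_i=\frac1{2l}\sum_{(d_1,\dots,d_l)\text{ of type }i}\ \prod_k\tilde\rho_{d_k}(d_k-1).$$

Under the $W$-biased measure, one first chooses the stars, whose frequencies converge to $\mu$, and then a uniform consistent pairing. Two given half-edges with labels $e$ and $Je$ are paired with probability asymptotic to $1/(M\pi^*(e))$. These probabilities multiply asymptotically for boundedly many disjoint pairs. Summing over the labels around a cycle gives the mean $\Lambda_i(1+\Theta_i)$, where
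$$\Theta_i=\operatorname{tr}_{\mathcal H}(T_{d_1}J\cdots T_{d_l}J).$$
The joint factorial moments factorise in the same way, since overlapping cycles contribute $O(1/N)$. Also $1+\Theta_i>0$, because it is a sum of nonnegative terms and the monochromatic labelling contributes a positive one.

Let $\Pi$ be conditional expectation given the own colour. By (B.7), $\|T_d-\Pi\|=\tilde O(q^{-2})$. On $\mathcal H$ we have $\|\Pi J\Pi\|=a/q$. Hence $\|T_dJT_{d'}\|=\tilde O(q^{-2})$, and $\|(\mathbf{TJ})^2\|\le c^2\tilde O(q^{-4})<1$ for large $q$. It follows that
$$\sum_i\Lambda_i\Theta_i^2=\sum_{l\ge1}\frac{\operatorname{tr}(\mathbf{TJ})^l}{2l}=-\frac12\ln\det(1-\mathbf{TJ})<\infty.$$
This matches (C.2), and Janson's theorem completes the proof. ∎
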